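# Satisficing in Batched Bandits: Iterated-Logarithm Regret and the Cost of a Third Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms with constant satisficing regret keep inspecting their rewards after every pull. We ask how many inspections are really needed. Suppose that $T$ pulls must be made in at most $M$ batches, and that the best arm exceeds the threshold by at least $\Delta$. We show that the minimax satisficing regret is of order $\log\cdots\log T$. The number of logarithms is $\lfloor M/2\rfloor$ for bandits with $K\ge3$ arms, concave bandits and Lipschitz bandits. It is $M-1$ for two arms and for linear bandits on a convex body. Constant regret therefore takes $2\log^*T$ batches in the first group and $\log^*T$ in the second, up to additive constants. For $K\ge3$ arms, the leading coefficient is of order $K/\Delta^2$ when $M$ is even and $K/\Delta^{4/3}$ when $M$ is odd. For finite problem classes, we determine the rate through a combinatorial game. Constant regret then takes $\lambda\log^*T$ batches, and the possible values of $\lambda$ are exactly the rationals in $[1,2]$. For every class with a sub-linear regret oracle, $2\log^*T$ batches suffice without knowledge of $\Delta$ or $T$. If only the expected number of batches is counted, all these differences disappear and the answer is $\log^*T$.

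## 1. Introduction

In a satisficing bandit, the learner is given a threshold $S$ and is charged only when she pulls an arm whose mean reward is below it. The model formalizes the idea of Simon (1956) that decision makers look for an acceptable option. Feng, Ma and Zhu (2024) show that this objective admits regret bounded independently of the horizon, in any problem class that has a sub-linear regret oracle. Their algorithm, SELECT, finds a candidate arm and then tests it again after each pull, indefinitely.

Such monitoring is itself costly in the applications that motivate the model.

- **Service configuration:** Changing a deployed system needs a release, so a configuration runs until the next review.
- **Inventory planning:** Stock levels are often contracted for many periods at once.

This leads to our question: *how often must a satisficing learner look at her data?*

For standard regret, about $\log\log T$ batches are needed to reach the minimax rate, with two arms or with many (Perchet et al. 2016, Gao et al. 2019). Satisficing needs far fewer batches, and the answer depends on the problem class. The table gives the order of the minimax satisficing regret for a fixed positive gap between the best arm and the threshold.

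| Number of batches | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Two arms | $T$ | $\log T$ | $\log\log T$ | $\log\log\log T$ | $\log\log\log\log T$ |
| Three or more arms | $T$ | $\log T$ | $\log T$ | $\log\log T$ | $\log\log T$ |

To see where the difference comes from, note that a test with $n$ samples errs with probability $e^{-\Omega(n)}$. An arm that passes can thus be trusted with an exponentially longer batch, which also serves as its next test. If the arm fails and there are two arms, the other arm must be satisficing. With three arms, the learner does not know which of the other two is satisficing, and must spend a batch to find out. We prove that no policy avoids this loss, and that it recurs at every scale.

### 1.1 Main Contributions

- In Sections 3 and 4, we introduce the algorithm TOWER, which gains one logarithm for every two batches (Theorem 1). A variant has constant satisficing regret with at most $2\log^*T$ batches in every class covered by SELECT, without knowing the gap or the horizon (Theorem 2).

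- In Section 5, we define a combinatorial game that gives a lower bound for all policies, including those with randomized and adaptive batch lengths (Theorem 3). For finite classes, the bound is tight for all $M$ and $T$ simultaneously. The resulting coefficient of $\log^*T$ can be any rational in $[1,2]$ (Theorem 4).

- In Section 6, we obtain matching bounds for finite-armed, concave, Lipschitz and polynomial bandits. For $K\ge3$ arms, we also determine the dependence on $K$ and on the gap (Theorem 5).

- In Section 7, we show that $\log^*T+O(1)$ batches suffice on average while the regret guarantees of SELECT are retained, and that this is optimal (Theorem 6).

### 1.2 Related Works

Bounded regret with a known reference value was obtained for finitely many arms by Bubeck et al. (2013), Garivier et al. (2019) and Michel et al. (2023). We use the general framework and the exceeding gap of Feng, Ma and Zhu (2024). Their conclusion names limited adaptivity as a direction, without formulating a problem or a conjecture. Later work treats nonstationarity (Zhang et al. 2026) and knapsack constraints (Feng et al. 2026). We know of no earlier characterization of satisficing regret under a batch constraint.

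Among batched algorithms, the closest in design is the double explore-then-commit method of Jin et al. (2021), which also studies a provisional winner by pulling it alone. Sample sizes that grow like a tower appear in Agarwal et al. (2017), where best-arm identification needs a number of rounds of order $\log^*$ of the number of *arms*. Here the iterated logarithm is in the horizon.

Our lower bound uses a change of measure, in the tradition of Lai and Robbins (1985). Alternatives that agree on the arms being played are central to Graves and Lai (1997) and to the decoys of Slivkins et al. (2025). We let the alternative change from batch to batch and track how the resulting ambiguities accumulate. In Theorem 2, we extract a sampling distribution from an oracle by feeding it artificial rewards, an idea from Hanneke and Wang (2025).

## 2. Problem Formulation

A problem class consists of an arm set $\mathcal A$ and a family $\mathcal R$ of mean reward functions $r:\mathcal A\to[0,1]$. Pulling $A_t$ yields a reward in $[0,1]$ whose conditional mean given the past is $r(A_t)$. With $r^*=\max_a r(a)$, define
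$$\mathrm{Regret}_S=\sum_{t=1}^T\big(S-r(A_t)\big)_+,\qquad \mathrm{Regret}=\sum_{t=1}^T\big(r^*-r(A_t)\big).$$
An arm is *satisficing* if $r(a)\ge S$, and $r$ is *realizable* if it has such an arm. The *exceeding gap* is $r^*-S$. For $\Delta>0$, let $\mathcal R_\Delta=\{r\in\mathcal R:r^*\ge S+\Delta\}$.

A *batch* is a nonempty list of pulls that is fixed before any of its rewards is seen. Its contents and length may depend on earlier batches and on internal randomness. For a family $\mathcal F$, let
$$V_M(T;\mathcal F)=\inf_{\text{policies}}\ \sup_{r\in\mathcal F}\ \mathbb E[\mathrm{Regret}_S].$$
The infimum is over policies that always finish within $M$ batches, and the supremum also ranges over reward distributions. The policy may know $S$, $T$ and $\mathcal F$. All our lower bounds use Bernoulli rewards.

For $T\ge1$, define
$$\ell_0(T)=T,\qquad \ell_{k+1}(T)=\max\{1,\log\ell_k(T)\},\qquad \log^*T=\min\{k:\ell_k(T)=1\}.$$

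Every empirical mean below uses the current batch only. Conditionally on earlier batches, a mean of $n$ pulls overshoots by $s$ with probability at most $e^{-2ns^2}$, and likewise undershoots. We call this Hoeffding's inequality. We analyze algorithms without truncating them at time $T$, which can only increase regret.

Theorems 2 and 6 use the oracle assumption of Feng, Ma and Zhu (2024).

**Condition 1.** There are $C_1\ge1$, $\alpha\in[1/2,1)$, $\beta\ge0$ and algorithms $\mathrm{ALG}(t)$, $t\ge2$, whose expected standard regret over $t$ pulls is at most $C_1t^\alpha(\log t)^\beta$ for every $r\in\mathcal R$.

The oracle may be fully sequential.

## 3. TOWER: Testing Once per Round with Exponentially Rising Confidence

Call a set $\mathcal N$ of $N$ arms a *cover* if every $r\in\mathcal R_\Delta$ has $r(a)\ge S+\Delta/2$ for some $a\in\mathcal N$. A finite arm set is a cover. For $L$-Lipschitz functions on $[0,1]^d$ with the sup norm, a grid of $\lceil L/\Delta\rceil^d$ points is a cover.

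Given $h\ge1$, set
$$u_j=\ell_{h+1-j}(T)+2(j-1),\qquad j=1,\dots,h,\tag{1}$$
and let $\delta_j=2^{-j-1}\Delta$ and $n_j=\lceil2(u_j+\log 4N)/\delta_j^2\rceil$. TOWER runs rounds $j=1,\dots,h$. Round 1 consists of Step 2 alone.

**Step 1. Test the Candidate:** Pull the current candidate $n_j$ times in one batch. If its empirical mean is at least $S+3\delta_j/2$, keep it and end the round.

**Step 2. Replace the Candidate:** Otherwise, pull each arm of $\mathcal N$ exactly $n_j$ times in one batch. The arm with the largest empirical mean becomes the candidate.

After round $h$, a final batch spends all remaining pulls on the candidate. The algorithm uses at most $1+2(h-1)+1=2h$ batches.

**Remark 1 (Why the Test Level Decreases).** With a fixed test level, an arm near that level could pass early and fail late. This would trigger a very long Step 2 with substantial probability. With decreasing levels, an arm that passed one accurate test also passes the next accurate test.

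## 4. Regret Analysis

**Theorem 1.** *If $\mathcal R_\Delta$ has a cover of size $N$, then for all $M,T\ge1$,*
$$V_M(T;\mathcal R_\Delta)\le \frac{CN}{\Delta^2}\Big(\ell_{\lfloor M/2\rfloor}(T)+\log N\Big),$$
*where $C$ is an absolute constant.*

The proof uses the following property of the schedule (1), which we will apply to other algorithms too.

**Proposition 1.** *Suppose a policy runs $h$ rounds and a final batch, and round $j\ge2$ has at most $\Gamma_14^j(u_j+\Gamma_2)$ pulls. Suppose there are events $\mathcal E_j$ of probability at least $1-e^{-u_j}$ such that round $j\ge2$ has no satisficing regret on $\mathcal E_{j-1}\cap\mathcal E_j$, and the final batch has none on $\mathcal E_h$. Then the expected satisficing regret after round 1 is at most $1+C\Gamma_1(1+\Gamma_2)$.*

*Proof.* Fix $j\ge2$ and write $y=\ell_{h+1-j}(T)\ge1$. Both $e^{-u_{j-1}}$ and $e^{-u_j}$ are at most $e^{4-2j}/y$, while $u_j\le2jy$. Round $j$ thus contributes at most $2e^4\Gamma_1(2j+\Gamma_2)(4/e^2)^j$, which is summable in $j$. The final batch contributes at most $Te^{-u_h}\le1$. ∎

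*Proof of Theorem 1.* The case $M=1$ is trivial. Otherwise, run TOWER with $h=\lfloor M/2\rfloor$. Let $\mathcal E_j$ be the event that all empirical means in round $j$ are accurate to $\delta_j/2$. There are at most $2N$ of them, so $\Pr(\mathcal E_j)\ge1-e^{-u_j}$.

On $\mathcal E_j$, round $j$ ends with a candidate of mean at least $S+\delta_j$, whatever happened before. This is immediate if the test is passed. If Step 2 is run, the new candidate has mean at least $S+\Delta/2-\delta_j\ge S+\delta_j$.

On $\mathcal E_{j-1}\cap\mathcal E_j$, the candidate enters round $j$ with mean at least $S+2\delta_j$ and passes, so the round has no regret. Proposition 1 applies with $\Gamma_1=32N/\Delta^2$ and $\Gamma_2=\log4N$. Round 1 costs at most $Nn_1$. ∎

For constant regret, the learner needs no cover, gap or horizon.

**Theorem 2.** *Under Condition 1, there is a policy that depends on neither $\Delta$ nor $T$ and has the following properties. For every $T\ge2$, it makes its first $T$ pulls in at most $2\log^*T$ batches. For every $\Delta>0$,*
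$$\sup_T\ \sup_{r\in\mathcal R_\Delta}\mathbb E[\mathrm{Regret}_S]<\infty.$$

The proof is in Appendix A. It replaces the cover by random arms, obtained by running the oracle on coin flips. The resulting constant is very large. Theorem 6 recovers the constant of SELECT under a weaker batch constraint.

## 5. Lower Bounds and the Exact Rate for Finite Classes

Let $\mathcal F$ be a finite family of realizable functions with values in $[\sigma,1-\sigma]$, where $\sigma>0$. Fix a margin $\epsilon>0$, and for $U\subseteq\mathcal F$ put
$$G(U)=\{a\in\mathcal A: r(a)>S-\epsilon\text{ for all }r\in U\},\qquad G(\emptyset)=\mathcal A.$$
We call $\mathcal F$ a *test family* if $G(\mathcal F)=\emptyset$. The arm set may be infinite.

**The game.** A position is a set $U\subseteq\mathcal F$ with $G(U)\ne\emptyset$. Play starts at $U=\emptyset$. In each move, an adversary names a function $g\in\mathcal F$, which determines
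$$W=\{r\in\mathcal F: r=g\text{ on }G(U)\}.$$

- If $G(W)\ne\emptyset$, the move costs 1 and the new position is $W$.
- If $G(W)=\emptyset$, the move costs 2 and the new position is $\{g\}$.

One can think of $U$ as the hypotheses the learner currently favors, and of $G(U)$ as the arms she can afford to pull heavily. A move costs 2 when these pulls fail to reveal a satisficing arm.

Let $m_j$ be the largest total cost of $j$ moves, with $m_0=0$, and define
$$h(M)=\max\{j:m_j\le M-1\}.$$
The first move costs 1, so $j\le m_j\le2j-1$ for $j\ge1$. Hence $\lfloor M/2\rfloor\le h(M)\le M-1$. Put $\kappa=\log(1/\sigma)$ and $\mu=2\kappa+3$.

**Theorem 3.** *For every test family and all $M,T\ge1$,*
$$V_M(T;\mathcal F)\ge\frac{\epsilon}{2\mu|\mathcal F|}\,\ell_{h(M)}(T).$$

The proof rests on two propositions. Fix a policy whose expected satisficing regret is at most $R$ on each $r\in\mathcal F$. Fix also functions $g_1,g_2,\dots$ with values in $[\sigma,1-\sigma]$. Let $Q$ be the law of the run when the rewards of batch $m$ are Bernoulli with means $g_m$. Batches after the horizon are regarded as empty. We use the following notation.

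- $\tau_m$ is the number of pulls in the first $m$ batches.
- $X_m(r)$ is the sum of $(S-r(A_t))_+$ over batch $m$.
- $\Lambda_m(r)$ is the likelihood ratio of $r$ against $Q$ for the rewards of the first $m$ batches, with $\Lambda_0(r)=1$.

Finally, define
$$Z=\frac1\epsilon\sum_{m\ge1}\sum_{r\in\mathcal F}X_m(r)\Lambda_{m-1}(r),\qquad b_m(r)=\frac{Z}{\Lambda_m(r)}.$$

**Proposition 2.** *We have $\mathbb E_QZ\le|\mathcal F|R/\epsilon$. Moreover, on every sample path:*

1. *For nonempty $U\subseteq\mathcal F$, batch $m+1$ has at most $\max_{r\in U}b_m(r)$ pulls outside $G(U)$.*
2. *If batch $m+1$ has $k$ pulls at arms where $r\ne g_{m+1}$, then $b_{m+1}(r)\le e^{\kappa k}b_m(r)$.*

*In particular, $1\le\tau_1\le Z$, and $b_m(r)\le Ze^{\kappa\tau_m}$ for all $r\in\mathcal F$.*

*Proof.* The variable $X_m(r)$ depends only on internal randomness and the rewards of earlier batches. Thus $\mathbb E_Q[X_m(r)\Lambda_{m-1}(r)]=\mathbb E_r[X_m(r)]$, and summing gives the first claim.

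Each pull of batch $m+1$ outside $G(U)$ adds at least $\min_{r\in U}\Lambda_m(r)$ to $Z$. This gives part 1. A pull multiplies the likelihood ratio by 1 if the two means agree, and by at least $\sigma$ otherwise. This gives part 2. The last assertions follow from $G(\mathcal F)=\emptyset$ and $b_0(r)=Z$. ∎

Say that a path is *$(U,x)$-bounded after batch $m$* if $Z\le x$, $\tau_m\le x$, and $b_m(r)\le x$ for all $r\in U$. Let $F(x)=e^{\mu x}$. The next result says that one move gives the learner only one exponential, even when it takes two batches.

**Proposition 3.** *Suppose a path is $(U,x)$-bounded after batch $m$, where $U$ is a nonempty position. Suppose naming $g$ leads to $U'$ at cost $s\in\{1,2\}$, and $g_{m+1}=\dots=g_{m+s}=g$. Then the path is $(U',F(x))$-bounded after batch $m+s$.*

*Proof.* Every $r\in\mathcal F$ has $b_m(r)\le xe^{\kappa x}$. Apply Proposition 2(1) to $\mathcal F$ and to $U$. It shows that batch $m+1$ has at most $xe^{\kappa x}$ pulls, of which at most $x$ are outside $G(U)$.

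Every $r\in W$ agrees with $g$ on $G(U)$. Proposition 2(2) therefore gives
$$b_{m+1}(r)\le xe^{2\kappa x}\qquad\text{for all }r\in W.$$
If $s=2$, then $G(W)=\emptyset$, so batch $m+2$ has at most $xe^{2\kappa x}$ pulls. In this case we also have $b_{m+2}(g)=b_{m+1}(g)$. In either case, all the required quantities are at most $3xe^{2\kappa x}\le F(x)$. ∎

For $x\ge1$ we have $\log(2\mu F(x))\le2\mu x$. By induction, the $k$-fold iterate $F^k$ satisfies
$$T\le F^k(x)\quad\Longrightarrow\quad\ell_k(T)\le2\mu x.\tag{2}$$

*Proof of Theorem 3.* Let $h=h(M)$. Some play of $h+1$ moves has total cost at least $M$. Define $g_1,g_2,\dots$ by listing the named functions, each as many times as its move costs.

Choose a sample path with $Z\le|\mathcal F|R/\epsilon$. The first move leads to $\{g_1\}$, and the path is $(\{g_1\},Z)$-bounded after batch 1. Applying Proposition 3 to the other $h$ moves gives $T=\tau_M\le F^h(Z)$. By (2), $\ell_h(T)\le2\mu|\mathcal F|R/\epsilon$. ∎

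For finite classes, the game gives the complete answer.

**Theorem 4.** *Let $\mathcal A$ be finite. Let $\mathcal F$ be a finite family of realizable functions with values in $(0,1)$ and no common satisficing arm. Take $\epsilon$ to be the smallest positive value of $S-r(a)$.*

1. *$V_M(T;\mathcal F)=\Theta(\ell_{h(M)}(T))$, with constants independent of $M$ and $T$.*
2. *There is a rational $\lambda\in[1,2]$ such that $V_{M(T)}(T;\mathcal F)$ stays bounded if and only if $M(T)\ge\lambda\log^*T-O(1)$.*
3. *Every rational $\lambda\in[1,2]$ arises in this way.*

The proof is in Appendix B. The matching policy follows the game, with each $g$ estimated from data. The number $\lambda$ is the largest average cost of a reachable cycle of moves.

## 6. Examples

In this section, $S=1/2$ and $0<\Delta\le1/48$. The constants in the two corollaries may depend on the class and on $\Delta$, but not on $M$ or $T$.

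**Corollary 1.** *We have $V_M(T;\mathcal R_\Delta)=\Theta(\ell_{\lfloor M/2\rfloor}(T))$ for each of the following classes:*

- *finite-armed bandits with $K\ge3$ arms;*
- *concave 1-Lipschitz bandits on $[0,1]^d$;*
- *$L$-Lipschitz bandits on $[0,1]^d$, with $L\ge1$.*

*For these classes, constant satisficing regret is attainable if and only if $M(T)\ge2\log^*T-O(1)$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, we give test families with $\epsilon=\Delta$ in which every move after the first can cost 2. Then $h(M)=\lfloor M/2\rfloor$, and Theorem 3 applies.

*Finite-armed bandits.* For $i=1,2,3$, let $r_i$ equal $1/2+\Delta$ on arm $i$ and $1/2-\Delta$ elsewhere. Then $G(\{r_i\})=\{i\}$. The other two functions agree on arm $i$ and have disjoint sets $G$. Naming either one from position $\{r_i\}$ therefore costs 2.

*Concave and Lipschitz bandits.* Write $z=a_1-1/2$ and define
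$$r_0=\frac12+\Delta-\frac{|z|}2,\qquad r_\pm=\frac12+\Delta+\min\Big\{\pm\frac z2,\ \pm\frac z8-\frac1{16}\Big\}.$$
These functions are concave and $\frac12$-Lipschitz, take values in $[1/4,3/4]$, and have maximum $1/2+\Delta$. Also,
$$G(\{r_0\})\subseteq\{|z|<1/12\},\qquad G(\{r_\pm\})\subseteq\{\pm z>1/6\}.$$
We have $r_+=r_0$ for $z\le-1/6$, so naming $r_+$ from position $\{r_-\}$ costs 2. Symmetrically, naming $r_-$ from $\{r_+\}$ costs 2. The adversary alternates these moves. ∎

The rate improves when a failed test already shows where to go next.

**Corollary 2.** *We have $V_M(T;\mathcal R_\Delta)=\Theta(\ell_{M-1}(T))$ for each of the following classes:*

- *two-armed bandits;*
- *any class of polynomials of bounded degree on a convex body, provided $\mathcal R_\Delta$ contains two functions with values in $(0,1)$ and no common satisficing arm.*

The proof is in Appendix C. The second case covers linear bandits, and the quadratic revenue curves that arise in pricing with linear demand. Thus three batches give regret of order $\log\log T$ when the revenue curve is known to be quadratic, but only $\log T$ when it is merely known to be concave.

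In Corollary 1, raising an even number of batches by one does not change the dependence on $T$. It does change the dependence on the gap.

**Theorem 5.** *Consider finite-armed bandits with $K\ge3$, and fix $M\ge2$. Let $\theta=\Delta^2$ if $M$ is even, and $\theta=\Delta^{4/3}$ if $M$ is odd. There are absolute constants $c,C>0$ such that*
$$\frac{cK}{\theta}\le\liminf_{T\to\infty}\frac{V_M(T;\mathcal R_\Delta)}{\ell_{\lfloor M/2\rfloor}(T)}\le\limsup_{T\to\infty}\frac{V_M(T;\mathcal R_\Delta)}{\ell_{\lfloor M/2\rfloor}(T)}\le\frac{CK}{\theta}.$$

The proof is in Appendix D. The spare batch is used as a pilot that removes arms far below the threshold. A pilot of accuracy $\eta$ adds order $K/\eta^2$ to the coefficient, and reduces the contribution of the next batch to order $K\eta/\Delta^2$. The two terms balance at $\eta=\Delta^{2/3}$.

## 7. Limiting the Expected Number of Batches

The extra batches in Corollary 1 are needed only after unlikely errors. If batches are counted in expectation, the dependence on the class reduces to an additive constant.

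**Theorem 6.**

1. *Under Condition 1, there is a policy depending on neither $\Delta$ nor $T$ such that, for every $r\in\mathcal R_\Delta$, its number $M_T$ of batches and its regret satisfy*
$$\mathbb E[M_T]\le\log^*T+\tilde O\big((C_1/\Delta)^{\frac1{1-\alpha}}\big),\qquad \mathbb E[\mathrm{Regret}_S]\le\tilde O\big(C_1^{\frac1{1-\alpha}}\Delta^{-\frac\alpha{1-\alpha}}\big).$$
*Here $\tilde O$ hides constants depending on $\alpha,\beta$ and powers of $\log(2C_1/\Delta)$. If $r^*<S$, then $\mathbb E[\mathrm{Regret}]\le C_1T^\alpha\,\mathrm{polylog}(T)$.*

2. *If a policy has expected satisficing regret at most $R$ on a test family $\mathcal F$, then under every $g\in\mathcal F$,*
$$\mathbb E[M_T]\ge\log^*T-\log(2\mu|\mathcal F|R/\epsilon).$$

The proof is in Appendix E. The two regret bounds in part 1 are those of SELECT. We keep its method of generating candidates and replace its continual testing by a tower of tests. The additive term in $\mathbb E[M_T]$ counts each oracle pull as a batch. It falls to $O(\log^2(2C_1/\Delta))$ if $\mathrm{ALG}(t)$ itself uses $O(\log t)$ batches.

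## 8. Conclusion

Constant satisficing regret requires about $\log^*T$ looks at the data on average. Under a hard limit it requires between $\log^*T$ and $2\log^*T$, depending on what a failed test reveals about the other arms. Three unstructured arms already force the upper end.

Two matters remain open. We have not determined the optimal dependence on the gap for concave and Lipschitz bandits. Our results under a hard limit also concern only the realizable case, and do not describe the tradeoff with standard regret when the threshold is out of reach.

# Appendix

## A. Proof of Theorem 2

**A sampling distribution.** Define a distribution $p$ on arms as follows. Draw $t\ge2$ with probability $2^{1-t}$. Run $\mathrm{ALG}(t)$ with fair coin flips as rewards, and output a uniformly random arm of its trajectory. This requires no real pulls.

Fix $\Delta$, and choose $t$ such that the oracle's average regret bound is at most $\Delta/4$. If the oracle received true Bernoulli rewards, Markov's inequality would make the output $\Delta/2$-optimal with probability at least $1/2$. Given the internal randomness, each reward string has probability at most 1 under true rewards and exactly $2^{-t}$ under coin flips. Hence
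$$p\{a:r(a)\ge r^*-\Delta/2\}\ge\omega:=4^{-t}\qquad\text{for all }r\in\mathcal R.$$

**The policy.** Let $v_1=144$ and $v_{j+1}=\lceil e^{\sqrt{v_j}}\rceil$, and start with any candidate. In round $j$, pull the candidate $v_j^3$ times, and keep it if its empirical mean is at least $S+2/v_j$. Otherwise, draw $v_j$ independent arms from $p$, pull each $v_j^3$ times in a second batch, and adopt the empirically best one.

**Number of batches.** The numbers $y_j=\sqrt{v_j}/4$ satisfy $y_1\ge e$ and $y_{j+1}\ge e^{2y_j}/4\ge e^{y_j}$. So round $\log^*T$ has at least $T$ pulls. Each round uses at most two batches.

**Regret.** Call round $j$ *clean* if its empirical means are accurate to $1/v_j$ and, in case arms are drawn, one of them is $\Delta/2$-optimal. A round fails to be clean with probability at most
$$q_j=2(v_j+1)e^{-2v_j}+e^{-\omega v_j}.$$
Let $j_0$ be the first index with $v_j\ge6/\Delta$. A clean round $j\ge j_0$ ends with a candidate of mean at least $S+1/v_j$. This is clear if the old candidate is kept, and a new one has mean at least $S+\Delta/2-2/v_j$.

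Since $1/v_j\ge3/v_{j+1}$, a second consecutive clean round keeps this candidate and has no regret. Round $j$ has at most $2v_j^4$ pulls, so
$$\mathbb E[\mathrm{Regret}_S]\le\sum_{j\le j_0}2v_j^4+\sum_{j\ge j_0}2v_{j+1}^4(q_j+q_{j+1}).$$
The series converges because $v_{j+1}^4\le16e^{4\sqrt{v_j}}$. The bound depends on neither $T$ nor $r\in\mathcal R_\Delta$. ∎

## B. Proof of Theorem 4

With the stated margin, $G(U)$ is exactly the set of arms that are satisficing for every $r\in U$, and $\mathcal F$ is a test family.

**Part 1.** Theorem 3 gives the lower bound. For the upper bound, let $h=h(M)$. The case $h=0$ is trivial, so assume $h\ge1$.

Let $\xi$ be the smallest nonzero value of $|r(a)-r'(a)|$ over $r,r'\in\mathcal F$ and $a\in\mathcal A$. Set $n_j=\lceil9(u_j+\log4|\mathcal A|)/(2\xi^2)\rceil$. A function *fits best* if it minimizes the largest deviation from the empirical means of the current batch. Starting from $U=\emptyset$, run $h$ rounds as follows.

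1. Pull each arm in $G(U)$ exactly $n_j$ times. Find a best-fitting function in $\mathcal F$, and let $W$ consist of the functions that agree with it on $G(U)$. If $G(W)\ne\emptyset$, set $U=W$ and end the round.
2. Otherwise, pull every arm $n_j$ times. Find a best-fitting $g$ *within $W$*, and set $U=\{g\}$.

The final batch uses any arm of $G(U)$. For every outcome of the rewards, each round is a legal move whose cost is its number of batches. The policy therefore uses at most $m_h+1\le M$ batches.

Let $\mathcal E_j$ be the event that all empirical means in round $j$ are accurate to $\xi/3$. It has probability at least $1-e^{-u_j}$. On this event, the function fitted in the first batch is within $2\xi/3$ of the true $r$ on $G(U)$, and so equals $r$ there. Thus $r\in W$. For the same reason, a second batch, if there is one, returns $g=r$. Hence $r$ belongs to the new position, whatever the old position was.

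On $\mathcal E_{j-1}\cap\mathcal E_j$, round $j$ starts with $r\in U$, so its first batch has no regret. All functions in $W$ agree with $r$ on $G(U)$, so $G(W)\supseteq G(U)\ne\emptyset$ and there is no second batch. Proposition 1 now applies, and round 1 costs $O(\ell_h(T))$.

**Part 2.** The reachable positions and moves form a finite directed graph with edge costs 1 and 2. Let $\lambda$ be the largest average cost of a simple cycle. It is a rational in $[1,2]$.

Every walk decomposes into simple cycles and a path of bounded length, so $m_j\le\lambda j+O(1)$. Repeating an optimal cycle gives $m_j\ge\lambda j-O(1)$. Thus $h(M)=M/\lambda+O(1)$. Since $\log^*\ell_k(T)=(\log^*T-k)_+$, the claim follows from part 1.

**Part 3.** Given a rational $\lambda\in[1,2]$, choose $q\ge2$ with $q\lambda$ an integer. Put
$$s_k=\lfloor k\lambda\rfloor-\lfloor(k-1)\lambda\rfloor\in\{1,2\},$$
with indices modulo $q$. Any $n$ consecutive terms sum to less than $\lambda n+1$.

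Take $S=1/2$, arms $a_k,e_k,e_k'$, and functions $r_k,r_k'$, with the following satisficing sets.

| | $G(\{r_k\})$ | $G(\{r_k'\})$ |
|---|---|---|
| $s_k=1$ | $\{a_k,e_k\}$ | $\{a_k,e_k'\}$ |
| $s_k=2$ | $\{a_k\}$ | $\{e_k'\}$ |

Choose values in $(0,1)$ so that, on each arm, all functions differ, with the sole exceptions $r_k(a_{k-1})=r_k'(a_{k-1})$.

Call a position *station $k$* if $G(U)=\{a_k\}$. From station $k-1$, naming $r_k$ or $r_k'$ costs $s_k$. We call such a move an *advance*. It leads to station $k$, except when $s_k=2$ and $r_k'$ is named, in which case it leads to a non-station. Every other move costs 1 and leads to a singleton. A singleton is station $k$ only if $s_k=2$.

Every maximal run of advances is therefore preceded by a move of cost $1=s_k-1$ into some station $k$. If this move and the run have $n$ moves together, their cost is
$$s_k+\dots+s_{k+n-1}-1\le\lambda n.$$
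All remaining moves cost $1\le\lambda$, so $m_j\le\lambda j$.

If $\lambda>1$, some $s_k$ equals 2. The adversary can then enter station $k$ and advance forever, at average cost $\lambda$. If $\lambda=1$, then $m_j=j$. ∎

## C. Proof of Corollary 2

In both cases, $\mathcal R_\Delta$ contains a test family of two functions. For polynomials, compactness supplies $\sigma$ and $\epsilon$. The lower bounds follow from Theorem 3 and $h(M)\le M-1$.

For the upper bounds, assume $M\ge2$. We apply Proposition 1 with $h=M-1$ rounds of one batch each, followed by a final batch on the candidate. Round $j$ will have $O(u_j)$ pulls, so round 1 costs $O(\ell_{M-1}(T))$. The initial candidate is arbitrary.

**Two arms.** Estimate the candidate's mean with error less than $\Delta/2$, with probability at least $1-e^{-u_j}$. Keep it if the estimate is at least $S+\Delta/2$, and switch arms otherwise.

Suppose the estimate is accurate. A kept arm is satisficing. A rejected arm has mean below $S+\Delta$, so the other arm is satisficing. In both cases the next batch has no regret.

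**Polynomials.** Let $\mathcal P$ be the finite-dimensional space of polynomials within the degree bound. Choose a finite set $B\subset\mathcal A$ on which no nonzero member of $\mathcal P$ vanishes identically.

By equivalence of norms, $\mathcal R$ has a common Lipschitz constant. We can therefore fix $\nu\in(0,1)$ such that, for all $a\in\mathcal A$ and $r\in\mathcal R$,
$$r\ge r(a)-\Delta/2\quad\text{on }B(a):=(1-\nu)a+\nu B\subset\mathcal A.$$
Since $B(a)$ is an invertible affine image of $B$, no nonzero member of $\mathcal P$ vanishes on it. By compactness of $\mathcal A$ and of the unit sphere of $\mathcal P$, there is a constant $H$ such that
$$\max_{\mathcal A}|f|\le H\max_{B(a)}|f|\qquad\text{for all }a\in\mathcal A,\ f\in\mathcal P.$$

In round $j$, with candidate $a$, estimate all means on $B(a)$ to accuracy $\Delta/(8H)$, with probability at least $1-e^{-u_j}$. Choose $g\in\mathcal P$ minimizing the largest deviation from the estimates, and take a maximizer $a'$ of $g$ as the new candidate.

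If the estimates are accurate, then $|g-r|\le\Delta/4$ on $\mathcal A$. Hence $r(a')\ge S+\Delta/2$, and all of $B(a')$ is satisficing. The next batch has no regret. ∎

## D. Proof of Theorem 5

Let $h=\lfloor M/2\rfloor$ and $\eta=\Delta^{2/3}$, so that $\Delta\le\eta\le1/4$.

### D.1 Upper Bound

The even case follows from Theorem 1. In the odd case, begin round 1 of TOWER with a pilot batch of $n_0=\lceil(u_1+\log4K)/\eta^2\rceil$ pulls per arm. In Step 2 of that round, use only the arms whose pilot mean is at least $S-\eta$, or all arms if there are none.

Add to $\mathcal E_1$ the requirement that the pilot means are accurate to $\eta$. This event still has probability at least $1-e^{-u_1}$. On it, the best arm survives and every survivor has mean at least $S-2\eta$. The analysis of later rounds is unchanged. The expected regret of round 1 is at most
$$Kn_0+(2\eta+e^{-u_1})Kn_1=(65+o(1))\,K\Delta^{-4/3}\ell_h(T).$$

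### D.2 Lower Bound

Consider an $M$-batch policy with expected satisficing regret at most $R$ on $\mathcal R_\Delta$. Let $N_m(a)$ be the number of pulls of arm $a$ in batch $m$.

The law of $N_1$ does not depend on the instance. Take two instances with different best arms, each having mean $3/4$ on its best arm and $1/4$ elsewhere. Every pull costs $1/4$ in at least one of them, so $\mathbb E\tau_1\le8R$.

We will choose three arms and label them $1,2,3$. Let $r_i$ equal $1/2+\Delta$ on arm $i$, $1/2-\Delta$ on the other two chosen arms, and $1/2-\eta$ on the rest. These functions form a test family with $\epsilon=\Delta$ and $\sigma=1/4$. From each position $\{r_i\}$, naming another function costs 2.

In the notation of Section 5, put $D_m(r)=\mathbb E_Q[-\log\Lambda_m(r)]$. Bernoulli means $y,y'\in[1/4,3/4]$ have relative entropy at most $\frac{16}3(y-y')^2$, so
$$D_m(r)\le\frac{16}3\sum_{k\le m}\sum_a\mathbb E_Q[N_k(a)]\,(g_k(a)-r(a))^2.\tag{3}$$

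**Even $M$.** Choose the three arms with the smallest values of $\mathbb EN_1(a)$. These values sum to at most $24R/K$. Set $g_1=g_2=r_1$. By (3),
$$D_1(r_2),\ D_1(r_3)\le750\,\theta R/K.$$

**Odd $M$.** Let arm 1 minimize $\mathbb EN_1(a)$, so $\mathbb EN_1(1)\le8R/K$. Let $r_0$ equal $1/2+\Delta$ on arm 1 and $1/2-\eta$ elsewhere. The regret bound under $r_0$ gives
$$\sum_{a\ne1}\mathbb E_{r_0}[N_1(a)+\eta N_2(a)]\le9R.$$
Let arms 2 and 3 be those with the two smallest terms. These terms sum to at most $18R/(K-1)\le27R/K$.

Set $g_1=r_0$ and $g_2=g_3=r_2$. Then $N_2$ has the same law under $Q$ as under $r_0$. The functions $r_2,r_3$ differ from $r_0$ only on the three chosen arms, by at most $2\eta$. They differ from each other only on arms 2 and 3, by $2\Delta$. Since $\Delta^2=\eta^3$, (3) gives
$$D_1(r_2),\ D_1(r_3),\ D_2(r_3)\le\frac{64}3\,\eta^2\,\frac{35R}K\le750\,\theta R/K.$$

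**Completing both cases.** Assign the remaining $2(h-1)$ batches to $h-1$ moves of cost 2. These start from $\{r_1\}$ in the even case and from $\{r_2\}$ in the odd case.

Since $\mathbb E_Q(\log\Lambda_m(r))_+\le\mathbb E_Q\Lambda_m(r)=1$, we have $\mathbb E_Q(-\log\Lambda_m(r))_+\le D_m(r)+1$. Apply Markov's inequality, at five times the mean, to $Z$ and to the at most three such variables controlled above. With positive probability, $Z$ and all the corresponding $b_m(r)$ are at most
$$x=\frac{15R}\Delta\exp\Big(5+\frac{3750\,\theta R}K\Big).$$

Fix such a path. As $G(\{r_2,r_3\})=\emptyset$, batch 2 has at most $x$ pulls.

- In the even case, $b_2(r_1)=Z$. The path is $(\{r_1\},3x)$-bounded after batch 2.
- In the odd case, $b_3(r_2)=b_2(r_2)=b_1(r_2)\le x$ and $b_2(r_3)\le x$. So batch 3 also has at most $x$ pulls, and the path is $(\{r_2\},3x)$-bounded after batch 3.

Proposition 3 and (2) give $\ell_{h-1}(T)\le6\mu x$. For large $T$, taking logarithms yields
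$$\ell_h(T)\le\log(90\mu R/\Delta)+5+3750\,\theta R/K.$$
This forces $R\to\infty$ as $T\to\infty$, so the first two terms are $o(R)$. The lower bound follows with $c=1/3750$. ∎

## E. Proof of Theorem 6

### E.1 Upper Bound

As in SELECT, let $t_i=\lceil2^{i/\alpha}\rceil$ and $\gamma_i=2^{-i(1-\alpha)/\alpha}$. Note that $\gamma_i^{-2}\le t_i$. Round $i$ runs $\mathrm{ALG}(t_i)$ and takes a uniformly random arm $\hat A_i$ of its trajectory. With $\rho_i=C_1t_i^\alpha(\log t_i)^\beta$, we have $\mathbb E[r^*-r(\hat A_i)]\le\rho_i/t_i$.

Let $w_1=1$ and $w_{k+1}=e^{w_k}$. Test $k=1,2,\dots$ is one batch of $\lceil w_k/\gamma_i^2\rceil$ pulls of $\hat A_i$. The test is passed if the empirical mean is at least $S+\gamma_i(1+1/k)$. The round ends at the first failed test.

**Regret of a round.** A non-satisficing candidate passes test $k$ with probability at most $e^{-2w_k}$. Its expected number of test pulls is thus at most
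$$2\gamma_i^{-2}\Big(1+\sum_{k\ge1}w_{k+1}e^{-2w_k}\Big)\le4\gamma_i^{-2}\le4t_i.$$
So round $i$ has expected satisficing regret at most $5\rho_i$ if $r^*\ge S$, and expected standard regret at most $5\rho_i$ if $r^*<S$. A round $i\ge2$ starts before time $T$ only if $t_{i-1}\le T$. Summing over these rounds proves the non-realizable bound.

**Number of rounds.** Let $r\in\mathcal R_\Delta$. Let $i_0$ be the first index from which both $\gamma_i\le\Delta/8$ and $\rho_i/t_i\le\Delta/32$ always hold. Then $t_{i_0}=\tilde O((C_1/\Delta)^{1/(1-\alpha)})$.

For $i\ge i_0$, Markov's inequality gives $r(\hat A_i)\ge S+\Delta/2\ge S+4\gamma_i$ with probability at least $15/16$. Such a candidate ever fails with probability at most $\sum_ke^{-8w_k}<1/16$. Hence round $i_0+k$ starts with probability at most $8^{-k}$.

Since $t_{i_0+k}\le2\cdot4^kt_{i_0}$, the expected total number of oracle pulls is $O(t_{i_0})$. Likewise, the expected satisficing regret is $O(\rho_{i_0})$, which is the stated bound.

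**Number of tests.** Suppose a candidate passes test $k$ and fails test $k+1$. The two test levels differ by $\gamma_i/(k(k+1))$, so either the first mean overshoots or the second undershoots by half this amount. Whatever the candidate's mean, this has probability at most
$$2\exp\Big(-\frac{w_k}{2k^2(k+1)^2}\Big).$$
These probabilities remain summable after multiplication by $k+1$. Hence the rounds that end contain $O(i_0)$ tests in expectation. A round that never ends starts at most $\log^*T+1$ tests before time $T$. Adding the oracle's batches completes the proof. If $\mathrm{ALG}(t)$ uses $O(\log t)$ batches, their expected total is $O(i_0^2)$.

### E.2 Lower Bound

In Section 5, take $g_m=g$ for all $m$, so that $Q$ is the true law under $g$. Proposition 2 gives $\tau_1\le Z$ and $\tau_{m+1}\le\tau_m+Ze^{\kappa\tau_m}$. Thus $T\le F^{M_T-1}(Z)$ on every path. By (2),
$$\log^*T\le M_T-1+\log^*(2\mu Z)\le M_T+\log(2\mu Z).$$
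Take expectations, and apply Jensen's inequality together with $\mathbb E_QZ\le|\mathcal F|R/\epsilon$. ∎
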